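# Associative memory in weight-tied autoencoders beyond the kernel regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overparameterized autoencoders trained only for reconstruction are observed to act as associative memories: iterating the network on a corrupted training example recovers that example. The published proofs concern either a single example or the kernel limit, in which the weights hardly move.

We prove the phenomenon for two-layer weight-tied autoencoders of polynomial width, trained by gradient flow in the mean field regime on $n\gg d$ random examples in dimension $d$. The trained network is close to the identity on the data sphere. We show that its tangential error is the gradient of a dense associative memory energy, and we compute the coefficients. Two sharp thresholds follow. For $n\ll d^3$, all examples are stored if the initialization scale is below an explicit value, and none is stored if it is above. For $n\gg d^3$, storage fails on both sides of this value. The results hold throughout a polynomially long window of training times.

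## 1 Introduction

An associative memory recovers a stored pattern from a corrupted cue. Classical models write the patterns into an energy that is designed by hand [Hop82, KH16]. Radhakrishnan, Belkin and Uhler [RBU20] found that ordinary training can do the same job. They fitted an autoencoder $f$ to the equations $f(x_\mu)=x_\mu$ and saw the examples become attractors of the iteration $y\mapsto f(y)$. The loss asks for fixed points and says nothing about their stability, so the effect must come from the training dynamics. They proved it for one example and left the case of many examples open. Does training from a random initialization store many examples when the weights are free to move? How many can it store, and when does it fail?

We answer these questions for the weight-tied model
$$f_N(x)=\frac1N\sum_{i=1}^N\theta_i\,\sigma(\langle\theta_i,x\rangle)=\nabla\Phi_N(x),\qquad \Phi_N(x)=\frac1N\sum_{i=1}^N\Sigma(\langle\theta_i,x\rangle).\tag{1}$$
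Here $\sigma$ is an activation such as $\tanh$, and $\Sigma(u)=\int_0^u\sigma$. The examples are $n\gg d$ random unit vectors.

With this much data the network learns the identity on the sphere, so to leading order every unit vector is a fixed point. The memory lies in a correction of size $d/n$. Each example makes the distribution of the neurons slightly non-Gaussian along its own direction. If the neurons grow during training, the distortion creates a peak of $\Phi_N$ at the example, and the iteration climbs it. If they shrink, it creates a pit, and the example repels the iteration.

Two directions remain open. (i) Our time window ends before exact interpolation, and the attractors we obtain lie within a vanishing distance of the examples. We do not treat the limit $t\to\infty$. (ii) We do not treat untied or deep networks, non-isotropic data, or $n\lesssim d$.

### 1.1 Relation with the literature

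**Memory in trained autoencoders.** Networks trained on one example are studied in [RBU20, ZBH+20]. The closest result for several examples is due to Jiang and Pehlevan [JP20], who obtain attractors in the infinite-width neural tangent kernel limit as the input norm tends to infinity. In our setting the width is polynomial, the pre-activations are of order one, and each neuron travels a distance comparable to its norm. We also identify the basins and the capacity exponent. Recovering training data from the parameters of a random feature model is a related task, studied in [IBTM25].

**Dense associative memories.** Energies of the form $\sum_\mu F(\langle x,x_\mu\rangle)$ with $F(m)=m^p$ store on the order of $d^{p-1}$ patterns [New88, KH16]. Kernel and random feature constructions appear in [IBG22, HCS+24]. In these works the memory mechanism is built in. Here $F$ is produced by training.

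**Mean field theory.** Mean field limits of two-layer networks were developed in [MMN18, CB18], among others. Nguyen [Ngu21] analyzed model (1) trained on fresh samples and described its rotationally invariant limit, which is the zeroth order of our expansion. To pass to finite width we use the coupling argument of that work, which is related to the analysis of vortex methods [GHL90].

### 1.2 Organization

Section 2 explains the results informally. Section 3 computes the energy of the trained network, and Section 4 applies the result to retrieval. Appendix A collects technical lemmas.

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a linear or multilinear map, and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The unit sphere is $\mathbb S$, its uniform law is $P$, and $\nabla_S$ is the gradient along a sphere. The letters $x,v$ denote unit vectors. We set $y_v=\langle y,v\rangle$ for a vector $y$ and $A_{vv}=\langle v,Av\rangle$ for a matrix $A$. The projection onto $z^\perp$ is $\Pi_z$.

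The examples form the columns of $X\in\mathbb R^{d\times n}$ and have empirical law $P_n$. We set
$$\varepsilon=\frac dn,\qquad \zeta=\sqrt\varepsilon+d^{-1/2},\qquad \eta=\frac{\zeta^2}{\sqrt\varepsilon}\asymp\sqrt{\frac dn}+\sqrt{\frac n{d^3}},\qquad S_n=\varepsilon XX^\top,\qquad\Gamma=X^\top X.$$
Note that $\zeta\le\eta$ and $\sqrt\varepsilon/d\le\varepsilon\eta$. Functions are applied to $\Gamma$ entrywise.

For $G\sim\mathsf N(0,1)$ and the orthonormal Hermite polynomials $\mathrm{He}_j$, let $\hat h_j(s)=\mathbb E[h(sG)\mathrm{He}_j(G)]$. The Gegenbauer polynomials $Q_j$ of $\mathbb S$ are normalized by $Q_j(1)=1$, and $D_j$ is the dimension of the spherical harmonics of degree $j$. Constants $C,c>0$ do not depend on $d$. "With high probability" means with probability tending to one as $d\to\infty$.

We fix a small $\tau>0$. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le d^{C\tau}B$ for large $d$, with $C$ independent of $\tau$. If $A$ depends on the initial position $z$ of a neuron, this refers to the $L^p$ norm in $z$, for every fixed $p$. We write $O_2(B)$ when only $p=2$ is claimed. Such bounds are uniform over times, indices and unit vectors. The relation $\prec$ is preserved by products, time integrals, and maxima over polynomially many indices. A set is *negligible* if its probability is smaller than every power of $1/d$.

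## 2 Main contributions: An overview

### 2.1 The energy learned by the autoencoder

We initialize the neurons uniformly on the sphere of radius $s_0\sqrt d$. We run gradient flow on $\frac d{2n}\sum_\mu|x_\mu-f_N(x_\mu)|^2$ with the mean field learning rate $N$. With residuals $r_\mu=x_\mu-f_N(x_\mu)$ and $R=(r_\mu)_{\mu\le n}$, this reads
$$\dot\theta_i=\nabla V_R(\theta_i),\qquad V_R(\theta)=\varepsilon\sum_{\mu=1}^n\langle r_\mu,\theta\rangle\,\sigma(\langle\theta,x_\mu\rangle).\tag2$$
Let $\psi(u)=u\sigma(u)$ and $\gamma(s)=\mathbb E\psi(sG)$, and let $s_*>0$ solve $\gamma(s_*)=1$. Define
$$F(m)=\sum_{j=3,5,\dots}c_j\,m^{j+1},\qquad c_j=s_*\hat\sigma_j(s_*)\int_{s_0}^{s_*}\frac{(s\hat\sigma_j(s))'}{s\gamma'(s)}\,ds.\tag3$$

**Result 1** (Energy, informal). *For $d\ll n\ll d^3$, after a polylogarithmic training time and uniformly over $x\in\mathbb S$,*
$$\Phi_N(x)\approx\mathrm{const}+\frac dn\sum_{\mu}F(\langle x,x_\mu\rangle).$$
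*The sum runs over the examples that have a non-negligible overlap with $x$.*

The exact statement is Theorem 3.

**Training removes the Hebbian term.** The function $F$ has no quadratic term. Such a term would be the Hopfield energy, whose fluctuations overwhelm each example when $n\gg d$. The loss penalizes it as an error in the linear part of the network, and it decays exponentially fast.

**The energy depends on the path.** The integral in (3) runs over all scales that the neurons have visited. Every $c_j$ has the sign of $s_*-s_0$.

### 2.2 Retrieval

**Result 2** (Thresholds, informal). *Let $d\ll n\ll d^3$. If $s_0<s_*$, every example has an attractor next to it, and the iteration retrieves the example nearest to the cue. If $s_0>s_*$, no example has an attractor next to it. If $n\gg d^3$ and $s_0\neq s_*$, almost no example has even a fixed point next to it.*

The exact statement is Theorem 10.

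**Memory coexists with generalization.** For $d\ll n\ll d^3$, the network reconstructs every unit vector with error at most $d^{1+o(1)}/n$, on either side of $s_*$. Small test error therefore neither rules out nor implies retrieval of the training data.

**The basins are large.** The cue only needs to be closer to one example than to all others, by a fixed margin. This covers independent noise of any constant level. It also covers adversarial cues whose overlap with an example exceeds $1/\sqrt2$ by a constant.

### 2.3 Technical challenge

The finite sample perturbs the pre-activations by $\sqrt\varepsilon$, whereas the memory has size $\varepsilon$. Second-order errors are therefore as large as the signal. We show that they contribute only a quadratic form in $x$, and then that training makes this form isotropic. A further difficulty is that a direct Gronwall comparison with the infinite-width network would require a width exponential in the training time. We avoid this by using the sign of the interaction between neurons.

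## 3 The energy of the trained network

### 3.1 Theorem statement

- **[A.1]** The examples are i.i.d. with law $P$, and $n=d^{\kappa+o(1)}$ for a fixed $\kappa>1$.
- **[A.2]** The activation is odd, and $\sigma'$ is a Schwartz function of the form $\sigma'(u)=\int_0^\infty e^{-u^2/2r}\nu(dr)$ for a nonzero positive measure $\nu$.
- **[A.3]** We have $\theta_i(0)=s_0z_i$, where $s_0>0$ is fixed and the $z_i$ are i.i.d. uniform on $\sqrt d\,\mathbb S$, independent of the data. The width satisfies $d^4n^2\le N\le d^{\log d}$.
- **[A.4]** The training time lies in $[\log^2d,\,T]$, where $T=d^\omega$ and $0<\omega<\frac12\min(\kappa-1,1)$.

Assumption [A.2] covers $\mathrm{erf}$. It also covers $\tanh$, because the logistic law is a Gaussian scale mixture [AM74].

For orthonormal $x,v$, let $x_\vartheta=x\cos\vartheta+v\sin\vartheta$. Let $J(x)=\{\mu:|\langle x,x_\mu\rangle|\ge d^{-1/5}\}$ and $f_N^\parallel(\varrho,x)=\langle x,f_N(\varrho x)\rangle$.

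**Theorem 3.** *Assume [A.1]–[A.4] and let $\tau$ be sufficiently small. With high probability, the following hold for all times in [A.4], all $\varrho\in[\frac12,\frac32]$ and all orthonormal $x,v$. Derivatives in $\vartheta$ are taken at $0$.*

**[B.1]** *For $j=1,2$,*
$$\partial_\vartheta^j\Big[\Phi_N(\varrho x_\vartheta)-\varepsilon\sum_{\mu\in J(x)}F(\langle x_\vartheta,x_\mu\rangle)\Big]\prec\varepsilon\big(\eta+d^{-1/4}+|\varrho-1|\big).$$

**[B.2]** *Both $f_N^\parallel(1,x)-1$ and $\partial_\vartheta f_N^\parallel(\varrho,x_\vartheta)$ are $O_\prec(\varepsilon(1+\eta))$. Moreover,*
$$\partial_\varrho f_N^\parallel(\varrho,x)=\mathbb E[s_*^2G^2\sigma'(\varrho s_*G)]+o(1).$$

### 3.2 Proof of Theorem 3

#### Step 0: Preliminaries

We condition on the event of Lemma 11. Call $I\subset[n]$ *admissible* for $v$ if $|I|\le4d$ and $|\langle v,x_\mu\rangle|\le2\log d/\sqrt d$ for all $\mu\notin I$. By Lemma 11(a), any four unit vectors have a common admissible set, and so do all the points of a great circle. For such a set and every unit $v'$,
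$$\sum_{\mu\in I}\langle v',x_\mu\rangle^2\le C\log d.\tag4$$

From now on $\mathbb E$ integrates over $z$, uniform on $\sqrt d\,\mathbb S$, and $g$ denotes a coordinate of $z$. Put $\gamma_d(s)=\mathbb E\psi(sg)$. By the coupling in Lemma 12(b), $\gamma_d=\gamma+O(d^{-1/2})$ on compact sets, and likewise for its derivatives.

Let $\bar V(\theta)=d\int\psi(\langle\theta,x\rangle)P(dx)=d\gamma_d(|\theta|/\sqrt d)$. Then $\|\nabla^j\bar V\|\le Cd^{1-j/2}$ for $j\ge2$. Also $\nabla\bar V(\theta)=\mathsf h(|\theta|^2/d)\theta$, where $\mathsf h(s^2)=\gamma_d'(s)/s$. The population solution is $\bar\theta_t=s_tz$, with
$$\dot s_t=a_t\gamma_d'(s_t),\qquad a_t=1-\gamma_d(s_t).$$
By Lemma 13, $s_t$ stays in a compact subset of $(0,\infty)$ and tends to $s_*+O(d^{-1/2})$. There is $c_0>0$ with $|a_t|\le Ce^{-c_0t}$ and $\gamma'(s_t)^2\ge3c_0$. Set
$$w_t=e^{-c_0t}+1/T,\qquad \ell_t=d^\tau\sqrt\varepsilon\,w_t,\qquad\text{so that}\quad\int_0^Tw_t\,dt\le C.$$

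We now define an infinite-width system $\theta_t(z)$ on the given sample, with $\theta_0=s_0z$. Let
$$\Phi(x)=\mathbb E\Sigma(\langle\theta,x\rangle),\qquad f=\nabla\Phi,\qquad e_\mu=\gamma_d(s_t)x_\mu-f(x_\mu).$$
Its residuals are $a_tx_\mu+e_\mu$. For the matrix $\mathsf E=(e_\mu)_{\mu\le n}$, put $\|\mathsf E\|_*=\max_\mu|e_\mu|+\sqrt\varepsilon\|\mathsf E\|$.

Let $\chi$ be smooth, odd, compactly supported and equal to the identity on $[-1,1]$. Let $\hat V$ be $V_{\mathsf E}$ with each $\langle e_\mu,\theta\rangle$ replaced by $d^\tau\ell_t\,\chi(\langle e_\mu,\theta\rangle/(d^\tau\ell_t))$. The system is
$$\dot\theta=a_t\nabla\bar V(\theta)+B_t(\theta),\qquad B_t=a_t\nabla(V_X-\bar V)+\nabla\hat V.\tag5$$
Wherever the cutoff is inactive, the velocity has the form (2). Equation (5) is a locally Lipschitz equation for continuous maps on the sphere, and its solution is smooth and odd in $z$. We run it until
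$$T_*=T\wedge\inf\{t:\|\mathsf E_t\|_*>\ell_t\}.$$

Define $\delta=\theta-\bar\theta$, $q=|\theta|^2/d$ and $Y=\mathbb E\theta\theta^\top-s_t^2I_d$. Finally, for a test function $h$, let
$$\Delta_t(u)=s_t\int_0^t\frac{a_{t'}}{s_{t'}}\psi'(s_{t'}u)\,dt',\qquad F_t^h(m)=\sum_{j\ge3}\widehat{(h')}_j(s_t)\,\widehat{(\Delta_t)}_j(1)\,m^{j+1}.$$
Lemmas 4–9, used below, are proved in Section 3.3.

#### Step 1: The covariance becomes isotropic

Use the notation of Lemma 8 and put $\tilde Y=Y+(\beta/p_1)I_d$. The scalar $\beta/p_1$ is $\varepsilon$ times a smooth function of $s_t$, so its time derivative is $O(\varepsilon|a_t|)$. We have $\mathcal W[I_d]=S_n$ and $\|\mathcal W[A]\|\le\|S_n\|\|A\|$ for symmetric $A$. Lemma 13 gives $0<p_1<p$. Since $4s^2p_1^2=\gamma'(s)^2\ge3c_0$, Lemma 8 bounds the upper right derivative of $\|\tilde Y\|$ by
$$-(2c_0-C|a_t|)\|\tilde Y\|+|a_t|\sqrt\varepsilon\log^Cd+O_\prec(\varepsilon\eta).$$
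As $Y_0=0$, Gronwall's lemma gives
$$\|\tilde Y_t\|\le e^{-c_0t}\sqrt\varepsilon\log^Cd+O_\prec(\varepsilon\eta),\qquad t\le T_*.\tag6$$
By [A.4], $\zeta T$ is polynomially small. For small $\tau$, Lemma 7 and (6) therefore give $\|\mathsf E_t\|_*\le\ell_t/2$. Hence $T_*=T$.

#### Step 2: The claims at infinite width

For $t\ge\log^2d$, (6) gives $Y=-(\beta/p_1)I_d+O_\prec(\varepsilon\eta)$. Along any great circle, the first term of the expansion in Lemma 5 thus has derivatives $O_\prec(\varepsilon\eta)$.

Apply that lemma to $h=\Sigma(\varrho\,\cdot)$. Since $F_t^h$ vanishes to fourth order at $0$, (4) shows that the indices in $I\setminus J(x)$ contribute $O_\prec(\varepsilon d^{-2/5})$ to the first two derivatives. In the integral defining $\Delta_t$, substitute $a\,dt=ds/\gamma_d'(s)$ and use $\psi'(sG)=\partial_s(s\sigma(sG))$. This identifies $F_t^h(m)/m^4$ with $F(m)/m^4$, up to $O(d^{-1/2}+|\varrho-1|)$ in $C^2[-1,1]$. Together with (4), it proves [B.1] for $\Phi$.

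Applying the lemma to $h(u)=u\sigma(\varrho u)$ gives the first two bounds of [B.2] for $f$. The last claim follows from $\partial_\varrho\langle x,f(\varrho x)\rangle=\mathbb E[\theta_x^2\sigma'(\varrho\theta_x)]$ and $\delta_x\prec\sqrt\varepsilon$.

#### Step 3: Finite width

The network enters [B.1] and [B.2] only through $f_N$ and $\nabla f_N$. Lemma 9 transfers the claims from $f$ to $f_N$, at a cost $O_\prec(\varepsilon d^{-1/4})$. ∎

### 3.3 Proofs of auxiliary lemmas

Lemmas 4–8 hold for $t\le T_*$. For functions of $z$, primes denote derivatives along unit-speed geodesics. Thus $|z'|=1$ and $z''=-z/d$.

**Lemma 4** (Regularity).

*(a) Uniformly in $z$, $|\delta|\prec\sqrt{d\varepsilon}$ and $|\delta'|\prec\sqrt\varepsilon$. In particular $\theta$ is $C$-Lipschitz and $\delta_v\prec\sqrt\varepsilon$. At each time the cutoff is active with probability at most $Cne^{-cd^{2\tau}}$.*

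*(b) At $\theta(z)$ we have $\|\nabla B\|\prec w\sqrt\varepsilon$, $\|\nabla^2B\|\prec w\sqrt\varepsilon\zeta$ and $\|\nabla^3B\|\prec w\varepsilon(1+\eta)$. For $I$ admissible for $x$,*
$$\nabla^3B_x[x,x,x]=a\varepsilon\sum_{\mu\in I}\langle x,x_\mu\rangle^4\psi^{(4)}(\langle\theta,x_\mu\rangle)+O_\prec(w\varepsilon\eta).$$

*(c) Taking suprema over the geodesics through $z$, we have $|\delta''|\prec\sqrt\varepsilon\zeta$ and $|\delta'''|\prec\varepsilon(1+\eta)$. Also*
$$q-s^2\prec\sqrt\varepsilon,\qquad q'\prec\sqrt{\varepsilon/d},\qquad q'',\,q''',\,\partial_vq\prec\zeta\sqrt{\varepsilon/d},$$
*where $\partial_v=\langle v,\nabla_S\rangle$.*

*Proof.* (a) For every $\theta$,
$$\|\nabla^2\hat V\|\le C\varepsilon\big(\|\mathsf E\|^2/(d^\tau\ell)+\|\mathsf E\|\|X\|+d^\tau\ell\|X\|^2\big)\prec\ell.$$
With Lemma 11(b), this gives $\|\nabla B\|\prec w\sqrt\varepsilon$ on $\{|\theta|\le d\}$. Since $B$ is odd, $|B(\theta)|\prec w\sqrt\varepsilon|\theta|$ there.

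Differentiate $\dot\delta=a(\nabla\bar V(\theta)-\nabla\bar V(\bar\theta))+B(\theta)$ along a geodesic $k$ times. The coefficient of $\delta^{(k)}$ has norm at most $Cw$. By Gronwall's lemma, $|\delta^{(k)}|$ is at most $C$ times the time integral of the remaining terms. These are $O_\prec(w\sqrt{d\varepsilon})$ for $k=0$ and $O_\prec(w|\delta|/\sqrt d+w\sqrt\varepsilon)$ for $k=1$. The other assertions follow from concentration of odd Lipschitz functions.

(b) The bounds for $V_X-\bar V$ follow from Lemma 11(b) and (4). Where the cutoff is inactive, evaluate $\nabla^{j+1}V_{\mathsf E}$, for $j=2,3$, on $j+1$ unit vectors with a common admissible set $I$. Every summand contains at least $j$ inner products of $x_\mu$ with these vectors.

Outside $I$, bound $j-1$ of them by $2\log d/\sqrt d$ and use Cauchy–Schwarz. On $I$, use (4). The result is $O_\prec(\ell d^{-(j-1)/2}+\ell\varepsilon)$. On the negligible set where the cutoff is active, all derivatives are polynomially bounded.

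(c) For $k=2$ and $k=3$, the remaining terms are at most a constant times, respectively,
$$w\Big(\frac{|\delta|}d+\frac{|\delta'|}{\sqrt d}\Big)+\|\nabla^2B\|+\frac{\|\nabla B\|}{\sqrt d},$$
$$w\Big(\frac{|\delta|}{d^{3/2}}+\frac{|\delta'|}d+\frac{|\delta''|}{\sqrt d}\Big)+\|\nabla^3B\|+\|\nabla^2B\||\theta''|+\frac{\|\nabla B\|}d.$$
This bounds $\delta''$ and $\delta'''$. Differentiating $q-s^2=(2s\langle z,\delta\rangle+|\delta|^2)/d$ gives the bounds on $q$ and its geodesic derivatives. Since $q$ is even, $\mathbb E\partial_vq=0$, and Lemma 12(c) bounds $\partial_vq$. ∎

Put $\lambda=a(\mathsf h(q)-\mathsf h(s^2))$. It obeys the bounds on $q-s^2$ and its derivatives, multiplied by $w$. Variation of constants in (5) gives
$$\delta_t=s_t\int_0^t\frac1s\big(\lambda\theta+B(\theta)\big)\,dt'.\tag7$$

**Lemma 5** (One-dimensional marginals). *Let $h$ be even, with bounded derivatives of every positive order. Let $\varsigma^2=s^2+Y_{xx}$ and let $I$ be admissible for $x$. Then*
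$$\mathbb Eh(\theta_x)=\mathbb Eh(\varsigma g)+\varepsilon\sum_{\mu\in I}F_t^h(\langle x,x_\mu\rangle)+O_\prec(\varepsilon\eta).$$
*If $I$ is admissible for a whole great circle, the first two derivatives of the remainder along it obey the same bound. The bounds depend on $h$ only through the sup norms of its derivatives.*

*Proof.* Take $g=z_x$, and write $m_\mu=\langle x,x_\mu\rangle$ and $g_\mu=\langle z,x_\mu\rangle$. We differentiate along the meridians with pole $\sqrt d\,x$. On these, $z'=x+O_\prec(d^{-1/2})$.

*Removing the second order.* Write $\theta_x=\varsigma g+\mathsf d$, so that $\mathsf d\prec\sqrt\varepsilon$. Comparing second moments gives $2\varsigma\mathbb E[g\mathsf d]=-\mathbb E\mathsf d^2\prec\varepsilon$. Lemma 12(b,c) then gives $\partial_x\mathsf d\prec\sqrt\varepsilon\zeta$. By Lemma 12(d), $\mathsf d$ is within $O_\prec(\sqrt\varepsilon\zeta)$ of a variable independent of $g$. Taylor's formula yields
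$$\mathbb Eh(\theta_x)=\mathbb Eh(\varsigma g)+\mathbb E[h'(\varsigma g)\mathsf d]+\tfrac12\mathbb Eh''(\varsigma g)\,\mathbb E\mathsf d^2+O_\prec(\varepsilon\zeta).$$
Write $h'(\varsigma g)=bg+h^\perp(g)$ with $\mathbb E[gh^\perp]=0$. Gaussian integration by parts and the coupling give $b=\varsigma\mathbb Eh''(\varsigma g)+O(d^{-1/2})$. So $b\,\mathbb E[g\mathsf d]$ cancels the second-order term, and
$$\mathbb Eh(\theta_x)=\mathbb Eh(\varsigma g)+\mathbb E[h^\perp(g)\delta_x]+O_\prec(\varepsilon\zeta).$$

*Identifying the first order.* By Lemma 4,
$$\theta'=sx+O_\prec(\zeta),\qquad|\theta''|\prec\zeta,\qquad|\theta'''|\prec\zeta^2,\qquad(\lambda\theta_x)'''\prec w\varepsilon\eta.$$
The chain rule and Lemma 4(b) give
$$(B_x\circ\theta)'''=as^3\varepsilon\sum_{\mu\in I}m_\mu^4\psi^{(4)}(sg_\mu)+O_\prec(w\varepsilon\eta).$$
Insert these in (7). Using (4) and $g_\mu''=-g_\mu/d$, we find that
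$$H=\delta_x-\varepsilon\sum_{\mu\in I}m_\mu\Delta_t(g_\mu)$$
satisfies $H'''\prec\varepsilon\eta$. Also $H'\prec\sqrt\varepsilon$ uniformly in $z$.

Lemma 12(d) gives $H=H_0+H_1y+H_2y^2+O_\prec(\varepsilon\eta)$. Here $y$ is the arc length from the equator, and the $H_i$ are independent of $y$. The function $h^\perp$ is odd, and $\mathbb E[h^\perp y]=\mathbb E[h^\perp(y-g)]=O(1/d)$. Hence $\mathbb E[h^\perp H]\prec\varepsilon\eta$.

*Passing to Gaussians.* The quantity $\mathbb E[h^\perp(g)\Delta_t(g_\mu)]$ is an odd function of $m_\mu$. By the coupling it equals $F_t^h(m_\mu)/m_\mu+O_\prec(\zeta)$. On $|m_\mu|\le1/2$ the same comparison holds for its derivative, as one sees by writing $g_\mu=m_\mu g+\sqrt{1-m_\mu^2}\,\tilde g$ with $\tilde g$ a second coordinate. The error is therefore $O_\prec(\zeta|m_\mu|)$. Summing with (4) proves the expansion.

Along a great circle, the remainder $\mathcal R$ is periodic and $\|\mathcal R^{(K)}\|_\infty\le C_Kn$ for each fixed $K$. Indeed, projections of $\theta$ have bounded moments, and the coefficients of $F_t^h$ decay faster than any power. The Landau–Kolmogorov inequality gives
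$$\|\mathcal R^{(j)}\|_\infty\le C_K\|\mathcal R\|_\infty^{1-j/K}\|\mathcal R^{(K)}\|_\infty^{j/K}.$$
Taking $K$ large in terms of $\tau$ proves the derivative bounds. ∎

**Lemma 6** (Leading perturbation). *Let $\Delta^\circ(u)=\Delta_t(u)-u\,\mathbb E\Delta_t'(g)$ and*
$$\delta^1(z)=d\int x\,\Delta^\circ(z_x)\,(P_n-P)(dx).$$
*There is a symmetric matrix $L$ such that*
$$\partial_v\delta=(L+\nabla\delta^1)v+O_2(\sqrt\varepsilon\zeta),\qquad\delta_v=(Lz+\delta^1)_v+O_2(\sqrt\varepsilon\zeta).$$
*Moreover, $\|\mathbb E\delta z^\top-L\|$ and $\|Y-2sL\|$ are $O_\prec(\sqrt\varepsilon\zeta)$.*

*Proof.* By Lemma 4, $\partial_v\theta=sv+O_\prec(\zeta)$ and $|\partial_v\lambda||\theta|\prec w\sqrt\varepsilon\zeta$. By Lemma 12(a), $\lambda-\mathbb E\lambda\prec w\sqrt{\varepsilon/d}$. Thus
$$\partial_v(\lambda\theta+B(\theta))=s\big(\mathbb E\lambda+\nabla B(\theta)\big)v+O_\prec(w\sqrt\varepsilon\zeta).$$
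Since $\nabla B$ is symmetric, $\nabla_S(\lambda\theta_v+B_v(\theta))$ equals $\Pi_z$ times the same expression, with the same error. By Lemma 11(b), we may evaluate $\nabla^2(V_X-\bar V)$ at $\bar\theta$ instead of $\theta$, at a cost $O_\prec(\varepsilon)$.

We claim that $\nabla^2\hat V(\theta)v$ is within $O_2(\ell\zeta)$ of its mean. By Lemma 12(a), it suffices to bound $\|\nabla^4V_{\mathsf E}[v]\|_{\rm F}$. Up to permutations of indices, this tensor is a sum of a bounded number of terms of two types.

The first type is $\varepsilon\sum_\mu b_\mu x_\mu^{\otimes3}$ with $|b|\prec\ell/\sqrt\varepsilon$. Its squared norm is at most $\varepsilon^2|b|^2\|\Gamma^{\circ3}\|$.

The second type is $\varepsilon\sum_\mu b_\mu e_\mu\otimes x_\mu^{\otimes2}$ with $|b|\le C/\sqrt\varepsilon$. Since $m^2=\frac1d+\frac{d-1}dQ_2(m)$, Schur's product inequality bounds its squared norm by
$$\varepsilon^2|b|^2\big(\|\mathsf E\|^2/d+\ell^2\|Q_2(\Gamma)\|\big).$$
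Both bounds are $O_\prec(\ell^2\zeta^2)$ by Lemma 11(c), which proves the claim.

Integrate (7) and collect all constant matrices in $L$. This gives the formula for $\partial_v\delta$, and also $\nabla_S\delta_v=\Pi_z(L+\nabla\delta^1)v+O_2(\sqrt\varepsilon\zeta)$. The formula for $\delta_v$ follows by the Poincaré inequality and oddness.

Finally, $\mathbb E\delta^1z^\top=\mathbb E[g\Delta^\circ(g)](S_n-I_d)$, and $\mathbb E[g\Delta^\circ(g)]=O(d^{-1/2})$ by the coupling. This bounds $\mathbb E\delta z^\top-L$. The last claim follows from $Y=s\mathbb E(\delta z^\top+z\delta^\top)+\mathbb E\delta\delta^\top$. ∎

**Lemma 7** (Residuals). *Both $\|\mathsf E\|_*$ and $\sup_{x\in\mathbb S}|f(x)-\gamma_d(s)x|$ are at most $C\|Y\|+O_\prec(\sqrt\varepsilon\zeta)$.*

*Proof.* The radial and tangential parts of $f(x)$ are $\mathbb E\psi(\theta_x)$ and $\nabla_S\Phi(x)$. Lemma 5 with $h=\psi$ and $h=\Sigma$ bounds the supremum, because $\varepsilon(1+\eta)\le C\sqrt\varepsilon\zeta$.

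For the operator norm, take a unit $b\in\mathbb R^n$ and put $K(\theta)=\sum_\mu b_\mu\sigma(\langle\theta,x_\mu\rangle)$. By Lemma 12(b),
$$-\langle v,\mathsf Eb\rangle=\mathbb E[\delta_vK(\theta)]+\frac{sd}{d-1}\mathbb E\Big[\langle\nabla K(\theta),\partial_v\delta\rangle+s\langle\nabla K(\theta)-\nabla K(\bar\theta),\Pi_zv\rangle\Big].$$
Let $\bar k=\mathbb E\nabla K(\theta)$, so that $|\bar k|\le C/\sqrt\varepsilon$. We have $\|\nabla^3K\|_{\rm F}^2\le C\|\Gamma^{\circ3}\|$. By Lemma 12(a), both $\nabla K(\theta)-\bar k$ and $K(\theta)-\langle\bar k,\theta\rangle$ are $O_2(\zeta/\sqrt\varepsilon)$. The first two terms above are therefore at most $C\|\mathbb E\delta z^\top\|/\sqrt\varepsilon+O_\prec(\zeta)$.

In the third term, $|\nabla K(\theta)-\nabla K(\bar\theta)|\prec1$, so replacing $\Pi_zv$ by $v$ costs $O_\prec(\zeta)$. What remains is a bounded multiple of
$$\sum_\mu b_\mu\langle v,x_\mu\rangle\big(\mathbb E\sigma'(\langle\theta,x_\mu\rangle)-\mathbb E\sigma'(sg)\big).$$
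By Lemma 5 this is at most $C\|Y\|/\sqrt\varepsilon+O_\prec(\zeta)$. Lemma 6 bounds $\mathbb E\delta z^\top$ in terms of $Y$ and completes the proof. ∎

**Lemma 8** (Covariance dynamics). *Let $p=\gamma(s)/s^2$, $p_1=\gamma'(s)/(2s)$, $\beta=\varepsilon F_t^\psi(1)$, and*
$$\mathcal W[A]=\varepsilon\sum_\mu\langle x_\mu,Ax_\mu\rangle x_\mu x_\mu^\top.$$
*Then*
$$\dot Y=-4s^2\big(p^2Y-(p^2-p_1^2)\mathcal W[Y]+p_1\beta I_d\big)+\mathcal R,$$
*where $\|\mathcal R\|\le C|a|(\|Y\|+\sqrt\varepsilon\log^Cd)+O_\prec(\zeta\|Y\|+\varepsilon\eta)$.*

*Proof.* In this proof, $\approx$ means equality up to $O_\prec(\zeta\|Y\|+\varepsilon\eta)$, and "scalar" means a quantity independent of $v$. Lemma 4 gives $\|Y\|\prec\sqrt\varepsilon$. The set $\{\mu\}$ is admissible for $x_\mu$, so Lemma 5 gives
$$-\langle e_\mu,x_\mu\rangle\approx p_1\langle x_\mu,Yx_\mu\rangle+\beta.\tag8$$
The main task is to show that
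$$-\varepsilon(\mathsf EX^\top)_{vv}\approx pY_{vv}+(p_1-p)\mathcal W[Y]_{vv}+\beta.\tag9$$

*Proof of (9).* Write $\varepsilon\sum_\mu x_\mu\sigma(\langle\theta,x_\mu\rangle)=\bar M(\theta)+M(\theta)$. Here $\bar M(\theta)=\mathsf p(q)\theta$ is the population version, with $\mathsf p(s^2)=\gamma_d(s)/s^2$. The left side of (9) is
$$\mathbb E[\theta_v\bar M_v(\theta)]+\mathbb E[\theta_vM_v(\theta)]-\gamma_d(s)(S_n)_{vv}.$$

We have $\mathsf p(q)-\mathbb E\mathsf p(q)\prec\sqrt{\varepsilon/d}$ and $\theta_v^2-s^2z_v^2\prec\sqrt\varepsilon$. The bound on $\partial_vq$ and Lemma 12(d) give $\mathrm{Cov}(\mathsf p(q),z_v^2)\approx0$. Hence $\mathbb E[\theta_v\bar M_v(\theta)]\approx pY_{vv}+\text{scalar}$.

By Lemma 11(b), $\|\nabla M\|\prec\sqrt\varepsilon$ and $\|\nabla M(\theta)-\nabla M(\bar\theta)\|\prec\varepsilon$. So the odd function $M_v(\theta)-M_v(\bar\theta)$ is $O_\prec(\varepsilon)$-Lipschitz in $z$. Also $\mathbb E[\bar\theta_vM_v(\bar\theta)]=\gamma_d(s)((S_n)_{vv}-1)$. Lemma 12(b) now gives
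$$\begin{aligned}\mathbb E[\theta_vM_v(\theta)]\approx{}&\gamma_d(s)((S_n)_{vv}-1)+s^2\,\mathbb E(\nabla M(\theta)-\nabla M(\bar\theta))_{vv}\\&+\mathbb E[\delta_vM_v(\bar\theta)]+s\,\mathbb E\langle\nabla M(\bar\theta)v,\partial_v\delta\rangle.\end{aligned}$$

Consider the second term. Its population part is $\approx$ a scalar, since $(\nabla\bar M)_{vv}=\mathsf p+2\mathsf p'\theta_v^2/d$. For its sample part, apply Lemma 5 with $h=\sigma'$ at each $x_\mu$ and use $\mathbb E\sigma'(sG)=\gamma(s)/s^2$. The result is $\approx(p_1-p)\mathcal W[Y]_{vv}+\text{scalar}$.

The last two terms are $O_\prec(\varepsilon)$, which suffices when $n>d^3$. When $n\le d^3$, Lemma 6 lets us replace $\delta_v$ by $\delta_v^1$ and $\partial_v\delta$ by $\nabla\delta^1v$. Each term then takes the form
$$d^2\iint\langle v,x\rangle\langle v,x'\rangle\,k(\langle x,x'\rangle)\,(P_n-P)(dx)\,(P_n-P)(dx').$$
The two kernels are
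$$\mathbb E[\Delta^\circ(z_x)\sigma(sz_{x'})]\qquad\text{and}\qquad s\langle x,x'\rangle\,\mathrm{Cov}\big(\Delta_t'(z_x),\sigma'(sz_{x'})\big).\tag{10}$$
By Parseval's identity and the recurrence
$$(2j+d-2)\,mQ_j=jQ_{j-1}+(j+d-2)Q_{j+1},\tag{11}$$
both have expansions $\sum_{j\text{ odd}}k_jQ_j$ with $\sum_j|k_j|\le C$ and $k_1=O(d^{-1/2})$. The double integral equals
$$k_1|(S_n-I_d)v|^2+\varepsilon^2\sum_{j\ge3}k_j\,\langle X^\top v,Q_j(\Gamma)X^\top v\rangle.$$
By Lemma 11(c) this is $\approx\varepsilon\sum_{j\ge3}k_j$, a scalar.

We have proved (9) with some scalar in place of $\beta$. Averaging over an orthonormal basis of vectors $v$ and comparing with (8) identifies this scalar.

*The equation for $Y$.* We have
$$\tfrac12\dot Y_{vv}=a\big(\mathbb E[\theta_v(\nabla V_X)_v]-s^2\mathsf h(s^2)\big)+\mathbb E[\theta_v(\nabla\hat V)_v].$$
The population part of the first bracket is $\mathbb E[\mathsf h(q)\theta_v^2]-s^2\mathsf h(s^2)$. It is at most $C\|Y\|+O_\prec(\sqrt{\varepsilon/d})$, since $\mathbb Eq=s^2+\mathrm{tr}\,Y/d$. The remaining part is at most $\sqrt\varepsilon\log^Cd$, by Lemma 11(b) and the Poincaré inequality.

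In the last term, remove the cutoff and replace $\theta$ by $\bar\theta$. Since $\langle\delta,x_\mu\rangle\prec\sqrt\varepsilon$ and $\langle\delta,e_\mu\rangle\prec\sqrt\varepsilon|e_\mu|$,
$$\|\nabla^2V_{\mathsf E}(\theta)-\nabla^2V_{\mathsf E}(\bar\theta)\|\prec\sqrt\varepsilon\|\mathsf E\|_*.$$
Both Hessians are $O_\prec(\|\mathsf E\|_*)$. By the Poincaré inequality the replacement costs $O_\prec(\sqrt\varepsilon\|\mathsf E\|_*)$, which is $\approx0$ by Lemma 7. Now use
$$\mathbb E[\bar\theta\sigma(\bar\theta_x)]=\gamma_dx,\qquad\mathbb E[\bar\theta\bar\theta^\top\sigma'(\bar\theta_x)]=\gamma_dI_d+(s\gamma_d'-2\gamma_d)xx^\top.$$
The last term becomes
$$\approx2s^2p\,\varepsilon(\mathsf EX^\top)_{vv}+2s^2(p_1-p)\,\varepsilon\sum_\mu\langle e_\mu,x_\mu\rangle\langle v,x_\mu\rangle^2.$$
Substituting (8) and (9) proves the lemma. ∎

The next lemma uses $T_*=T$ from Step 1.

**Lemma 9** (Finite width). *With high probability, for all $t\le T$ and $|y|\le2$,*
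$$|f_N(y)-f(y)|+\|\nabla f_N(y)-\nabla f(y)\|\prec\varepsilon d^{-1/4}.$$
*Also $|\theta_i|\le C\sqrt d$ and $\|\frac1N\sum_i\theta_i\theta_i^\top\|\le C$.*

*Suppose further that $\kappa>3$, and that terms $u_i(t)$ are added to (2), with $|u_i|\le C\sqrt d\,\varepsilon w_t$ and $\frac1N\sum_i|u_i|^2\le C\varepsilon^2w_t^2$. Then the resulting network satisfies $\sup_{\mathbb S}|f_N-f|\le C'\varepsilon$.*

*Proof.* Let $\tilde\theta_i=\theta_t(z_i)$. By Lemma 4(a) and a union bound over the neurons and a polynomially fine time grid, no $\tilde\theta_i$ activates the cutoff. So these neurons move with velocity $\nabla V_{\tilde R}$, where $\tilde R=aX+\mathsf E$. Within distance $1$ of each of them,
$$\|\nabla^2V_{\tilde R}\|\le C(|a|+d^\tau\ell)\le Cw.$$
Apply Hoeffding's inequality on a net of size $e^{Cd\log N}$. The network formed by the $\tilde\theta_i$ differs from $f$ by $O_\prec(d/\sqrt N)$. Its Jacobian and its second moment matrix differ from their limits by $O_\prec(d^{3/2}/\sqrt N)$.

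Put $\mathsf D_i=\theta_i-\tilde\theta_i$ and $Z=R-\tilde R$. Use the norms $\|\mathsf D\|_N^2=\frac1N\sum_i|\mathsf D_i|^2$ and $\|Z\|_\varepsilon^2=\varepsilon\|Z\|_{\rm F}^2$. We work until $\max_i|\mathsf D_i|$ or $Td^2\|\mathsf D\|_N^2$ reaches $1$.

Let $\mathsf U$ be the derivative of $(f_N(x_\mu))_\mu$ at $(\theta_i)_i$ in the direction $\mathsf D$. Taylor's formula gives
$$\|Z+\mathsf U\|_\varepsilon\le Cd\|\mathsf D\|_N^2+O_\prec(d^{3/2}/\sqrt N).$$
The velocity of $\mathsf D_i$ is $\nabla V_{\tilde R}(\theta_i)-\nabla V_{\tilde R}(\tilde\theta_i)+\nabla V_Z(\theta_i)$. As in [Ngu21], the interaction term has a favorable sign:
$$\frac1N\sum_i\langle\mathsf D_i,\nabla V_Z(\theta_i)\rangle=\langle Z,\mathsf U\rangle_\varepsilon\le-\tfrac12\|Z\|_\varepsilon^2+\tfrac12\|Z+\mathsf U\|_\varepsilon^2.$$
Using $N\ge d^4n^2$, we obtain
$$\frac d{dt}\|\mathsf D\|_N^2+\|Z\|_\varepsilon^2\le Cw\|\mathsf D\|_N^2+O_\prec(\varepsilon^2d^{-3}).\tag{12}$$
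Since $T\le\sqrt d$, it follows that $\|\mathsf D\|_N^2+\int_0^t\|Z\|_\varepsilon^2\prec\varepsilon^2d^{-5/2}$. Next, $|\nabla V_Z(\theta_i)|\le Cd\|Z\|_\varepsilon$ gives $|\mathsf D_i|\prec\varepsilon$. Neither stopping condition is reached. Moving the neurons from $\tilde\theta_i$ to $\theta_i$ changes the network and its Jacobian by at most $Cd\|\mathsf D\|_N$. This proves the first part.

The terms $u_i$ add at most $Cw(\varepsilon^2+\|\mathsf D\|_N^2)$ to the right side of (12). Then $\|\mathsf D\|_N\le C\varepsilon$ and $|\mathsf D_i|\le Cd\sqrt T\varepsilon$. Since $\varepsilon\le d^{-2}$, again neither stopping condition is reached. By Cauchy–Schwarz and the second moment bound, the network changes by at most $C\|\mathsf D\|_N$. ∎

## 4 Application to retrieval

### 4.1 Main result

**Theorem 10.** *Assume [A.1]–[A.4].*

*(i) Let $\kappa<3$ and $s_0<s_*$. There is $c>0$ such that, for every fixed $b>0$, the following holds with high probability at all times in [A.4]. For each $\mu$, the map $f_N$ has an asymptotically stable fixed point $y_\mu$ with $|y_\mu-x_\mu|\le d^{-c}$. The iteration $y\mapsto f_N(y)$ converges to $y_\mu$ from every $x\in\mathbb S$ that satisfies*
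$$\langle x,x_\mu\rangle\ge b+\max_{\nu\ne\mu}|\langle x,x_\nu\rangle|.$$

*(ii) Let $\kappa<3$ and $s_0>s_*$. There are $c,r_0>0$ such that the following holds with high probability at all times in [A.4]. At every fixed point within distance $r_0$ of an example, $\nabla f_N$ has at least $d-1$ eigenvalues exceeding $1+cd/n$.*

*(iii) Let $\kappa>3$ and $s_0\ne s_*$. Fix any $c>0$ and any deterministic time in [A.4]. With high probability, all but $o(n)$ examples have no fixed point of $f_N$ within distance $d^{-c}$.*

### 4.2 Below capacity: Proof of parts (i) and (ii)

Write $m_\nu=\langle x,x_\nu\rangle$ and $\xi=d^{-c}$, taking $c$ and $\tau$ sufficiently small. By Lemma 11(a) and Gershgorin's theorem, any set of at most $3d^{2/5}$ examples has Gram matrix within $\xi$ of the identity. Hence $|J(x)|\le2d^{2/5}$, and
$$\sum_{\nu\in J(x)}m_\nu^2\le1+\xi.\tag{13}$$

#### Step 1: Polar coordinates

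By [B.2] and Lemma 13, there is a constant $\lambda_0<1$ with $|\partial_\varrho f_N^\parallel|\le\lambda_0$ for $\varrho$ near $1$. Put
$$U=\frac{\nabla_S[\Phi_N(\varrho\,\cdot)]}{\varrho f_N^\parallel}.$$
The iteration sends $(\varrho,x)$ to
$$\varrho^+=f_N^\parallel\sqrt{1+|U|^2},\qquad x^+=\frac{x+U}{\sqrt{1+|U|^2}}.$$
Theorem 3 gives $|\varrho^+-1|\le\lambda_0|\varrho-1|+O_\prec(\varepsilon)$. So the shell $|\varrho-1|\le\sqrt\varepsilon$ is invariant, and it contains all fixed points near $\mathbb S$. On this shell,
$$x^+=x+\varepsilon\,\Pi_x\sum_{\nu\in J(x)}F'(m_\nu)x_\nu+O(\varepsilon\xi).\tag{14}$$
Suppose also that $|x-x_\mu|\le2r_0$. Then (13) gives $\sum_{\nu\in J(x)\setminus\{\mu\}}m_\nu^2\le4r_0^2+\xi$. By [B.1],
$$\partial_\vartheta^2\Phi_N(\varrho x_\vartheta)=-\varepsilon\big(F'(1)+O(r_0^2+\xi)\big).\tag{15}$$

#### Step 2: Part (ii)

At a fixed point $f_N^\parallel=\varrho$. So for $v\perp x$,
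$$(\nabla f_N)_{vv}=1+\varrho^{-2}\partial_\vartheta^2\Phi_N(\varrho x_\vartheta).$$
If $s_0>s_*$, then $F'(1)<0$ by Lemma 13. For small $r_0$, (15) shows that this quantity exceeds $1+c\varepsilon$. The Jacobian is symmetric, so the min-max principle proves (ii).

#### Step 3: The nearest example wins

Now let $s_0<s_*$. Then $\pi(m)=F'(m)/m$ is even, nonnegative, and strictly increasing on $[0,1]$. By (13), (14) and the near orthogonality of the examples, for every $\nu$,
$$m_\nu^+=m_\nu\big(1+\varepsilon(\pi(m_\nu)-\bar\pi)\big)+O(\varepsilon\xi),\qquad\bar\pi=\sum_{\nu\in J(x)}m_\nu^2\pi(m_\nu).$$
Let $m=m_\mu$ and $\tilde m=\max_{\nu\ne\mu}|m_\nu|$, and suppose that $m-\tilde m\ge b$. By (13),
$$\pi(m)-\bar\pi\ge(1-m^2)(\pi(m)-\pi(\tilde m))-C\xi\ge c_b(1-m^2)-C\xi.$$
Also $\tilde m^+\le\tilde m(1+\varepsilon(\pi(m)-\bar\pi))+O(\varepsilon\xi)$. Thus $m$ and $m-\tilde m$ each increase by at least
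$$\varepsilon\big(bc_b(1-m^2)-C\xi\big).\tag{16}$$
The orbit therefore enters the cap $|x-x_\mu|\le r_0$.

In this cap the margin is at least $1/2$. Steps have size $O(\varepsilon)$, and (16) is positive near the boundary of the cap. So the product of the shell and the cap is invariant. By (16), any fixed point in it satisfies $1-m^2\le C\xi$.

#### Step 4: Contraction

On this product, (15) and [B.2] give the differential bounds
$$|dx^+|\le(1-c\varepsilon)|dx|+O_\prec(\varepsilon)|d\varrho|,\qquad|d\varrho^+|\le(\lambda_0+o(1))|d\varrho|+O_\prec(\varepsilon)|dx|.$$
Here we used $\partial_\varrho\nabla_S[\Phi_N(\varrho\,\cdot)]=\nabla_Sf_N^\parallel$. The map therefore contracts the metric $|dx|+\sqrt\varepsilon\,|d\varrho|$ by a factor $1-c\varepsilon/2$. The cap is geodesically convex. Banach's theorem gives a unique fixed point $y_\mu$, which attracts the whole product. By Step 3, $|y_\mu-x_\mu|\le C\sqrt\xi+\sqrt\varepsilon$. This proves (i). ∎

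### 4.3 Above capacity: Proof of part (iii)

Now $\varepsilon\eta\asymp\sqrt\varepsilon/d$, and $\eta$ is polynomially large. We show that the drift at a typical example is dominated by the other examples.

#### Step 1: The drift at a fresh point

Write $\Phi=\mathbb E\Sigma(sg)+\Phi_1+\Phi_2$ on $\mathbb S$, where $\Phi_1(x)=\mathbb E[\sigma(sz_x)\delta_x]$. Differentiating the integral form of the Taylor remainder gives $|\nabla_S\Phi_2|\prec\varepsilon$.

The map from $\delta$ to the degree-four harmonic component of $\Phi_1$ has $L^2$ operator norm at most $Cd^{-2}$. To see this, let $H$ be a harmonic of degree four and unit norm. Then $xH(x)$ is the sum of a degree-three part of norm $2/\sqrt{d+6}$ and a degree-five part of norm at most $1$. By the Funk–Hecke formula and Parseval's identity, integration against $\sigma(sz_x)$ multiplies degree $j$ by at most $CD_j^{-1/2}$.

Apply this to the expansion in Lemma 6. The term $Lz$ has no degree-four contribution, and the error contributes $O_\prec(\zeta\sqrt{d\varepsilon}\,d^{-2})$. By (10) and (11), the term $\delta^1$ contributes
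$$\varepsilon\,(c_3+o(1))\sum_\mu Q_4(\langle x,x_\mu\rangle).$$
The squared $L^2(P)$ norm of the sum is $D_4^{-1}\sum_{\mu,\nu}Q_4(\langle x_\mu,x_\nu\rangle)$. The off-diagonal part of this double sum has mean zero and variance at most $2n^2/D_4$. So the squared norm is $(1+o(1))n/D_4$ with high probability.

Since $c_3\ne0$, the degree-four component of $\Phi_1$ has norm at least $c\sqrt{d\varepsilon}\,d^{-2}$. Its Laplace eigenvalue is $4(d+2)$. Hence $\|\nabla_S\Phi\|_{L^2(P)}\ge c\varepsilon\eta$.

By [B.1] for $\Phi$, the function $|\nabla_S\Phi|$ is $O_\prec(\varepsilon\eta)$-Lipschitz. Its variance under $P$ is thus $O_\prec(\varepsilon^2\eta^2/d)$. It follows that $|\nabla_S\Phi|\ge c\varepsilon\eta$ on a set of $P$-measure $1-o(1)$.

#### Step 2: The drift at a training example

Fix $\mu$, and let $X'$ be $X$ with $x_\mu$ replaced by an independent copy. The flow on $X$ is the flow on $X'$ plus a term $u_i$, the difference of the contributions of these two examples.

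By Lemmas 7 and 9 and (6), $\sup_{x\in\mathbb S}|x-f_N(x)|\le Cw_t$. Together with the moment bounds of Lemma 9, this shows that the $u_i$ satisfy the hypotheses of its second part. So $f_N$ is within $C\varepsilon$ of the infinite-width network built from $X'$, which is independent of $x_\mu$. By Step 1, with high probability,
$$|\nabla_S\Phi_N(x_\mu)|\ge c\varepsilon\eta.\tag{17}$$

#### Step 3: Conclusion

Suppose that $\varrho x$ is a fixed point within distance $d^{-c}$ of $x_\mu$. Then $\nabla_S[\Phi_N(\varrho\,\cdot)](x)=0$. By Theorem 3, this field is $O_\prec(\varepsilon\eta)$-Lipschitz in $(\varrho,x)$. Hence $|\nabla_S\Phi_N(x_\mu)|\prec d^{-c}\varepsilon\eta$, which contradicts (17) for small $\tau$.

Each example therefore has such a fixed point with probability $o(1)$. Exchangeability and Markov's inequality prove (iii). ∎

## Appendix A: Technical lemmas

### A.1 The data

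**Lemma 11.** *Under [A.1], the following hold with high probability.*

*(a) We have $\|S_n-I_d\|\le C\sqrt\varepsilon$ and $\max_{\mu\ne\nu}|\langle x_\mu,x_\nu\rangle|\le\log d/\sqrt d$. Inequality (4) holds for all $|I|\le4d$. For each $v$, fewer than $d$ indices satisfy $|\langle v,x_\mu\rangle|\ge\log d/\sqrt d$.*

*(b) Let $h$ be a derivative of $\sigma$ or $\psi'$ of order at most three. For $2\le j\le4$, put*
$$A(\theta)=d\int h(\langle\theta,x\rangle)\,x^{\otimes j}\,(P_n-P)(dx).$$
*For all $|\theta|\le d$ and all $I$ admissible for unit vectors $v_1,\dots,v_j$,*
$$\Big|A(\theta)[v_1,\dots,v_j]-\varepsilon\sum_{\mu\in I}h(\langle\theta,x_\mu\rangle)\prod_i\langle v_i,x_\mu\rangle\Big|\le\sqrt\varepsilon\,d^{1-j/2}\log^Cd.$$
*For $j=2$ and $|\theta|,|\tilde\theta|\le d$, we have $\|A(\theta)\|\le\sqrt\varepsilon\log^Cd$ and*
$$\|A(\theta)-A(\tilde\theta)\|\le\big(\sqrt{\varepsilon/d}\,|\theta-\tilde\theta|+\varepsilon\big)\log^Cd.$$

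*(c) Both $\|Q_2(\Gamma)\|$ and $\|\Gamma^{\circ3}\|$ are $O_\prec(\zeta^2/\varepsilon)$, where $\Gamma^{\circ3}$ is the entrywise cube. If $n\le d^3$, then $\sup_{j\ge3}\|Q_j(\Gamma)-I_n\|\prec\sqrt{n/d^3}$.*

*Proof.* (a) The bound on inner products follows from the tail estimate on the sphere. The matrix bounds follow from the singular value estimate for independent isotropic sub-Gaussian vectors [Ver12, Theorem 5.39], with a union bound over $I$. The last assertion follows from (4).

(b) Multiply the integrand by Lipschitz cutoffs that equal one for $|\langle v_i,x\rangle|\le\log d/\sqrt d$ and vanish beyond twice this value. The change in the $P$-integral is smaller than every power of $1/d$. The truncated integrand is bounded by $C(\log d/\sqrt d)^j$. It depends on $O(d)$ parameters, with a polynomial Lipschitz constant. Hoeffding's inequality on a net bounds its deviation by this sup bound times $C\sqrt{\varepsilon\log d}$.

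The truncation changes at most $4d$ sample terms. Their total change differs from the sum over $I$ by at most $C\varepsilon d(\log d/\sqrt d)^j$. This proves the first estimate, and (4) then bounds $\|A(\theta)\|$.

For the increment, add a cutoff in the direction of $\theta-\tilde\theta$. The truncated integrand gains the factor $C\log d\cdot\max(|\theta-\tilde\theta|/\sqrt d,\sqrt\varepsilon)$, and the same net argument applies after dividing by it. The changed sample terms contribute at most $C\varepsilon\log d$, by (4).

(c) Bounds of this type appear in [GMMM21]. We use Rudelson's inequality [Ver12, Theorem 5.48]. It states that a matrix $A$ with at most $n$ independent rows, each with second moment matrix $\mathsf S$, satisfies
$$\mathbb E\|A\|\le\sqrt{n\|\mathsf S\|}+C\sqrt{\log n\cdot\mathbb E\max_i|A_i|^2}.$$
In this part, expectations are over the data.

Fix $j$ and let $\Xi=Q_j(\Gamma)-I_n$. This matrix is four times the average of its blocks $\Xi_{I^c,I}$, padded with zeros, over all $I\subset[n]$. Given the examples in $I$, the rows of the block are independent, with second moment matrix $Q_j(\Gamma)_{I,I}/D_j$. Since $|Q_j(m)|\le C(|m|+d^{-1/2})^j$,
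$$\mathbb E\|\Xi\|\le4\sqrt{(n/D_j)(1+\mathbb E\|\Xi\|)}+\sqrt{n/d^j}\log^Cd.$$
By Markov's inequality, $\|\Xi\|\prec\sqrt{n/d^j}+n/d^j$. Use this for $2\le j\le5$.

For larger $j$, use $\sum_{j\ge6}\mathbb E\|Q_j(\Gamma)-I_n\|_{\rm F}^2\le n^2\sum_{j\ge6}D_j^{-1}\le Cn^2d^{-6}$. Finally, $m^3=\frac{d-1}{d+2}Q_3(m)+\frac3{d+2}m$ and $\zeta^2/\varepsilon\asymp1+n/d^2$. ∎

### A.2 Calculus on the sphere

**Lemma 12.** *Let $z$ be uniform on $\sqrt d\,\mathbb S$, and let $H$ be smooth.*

*(a) For $p\ge2$, $\|H-\mathbb EH\|_{L^p}\le C_p\|\nabla_SH\|_{L^p}$. Lipschitz functions have dimension-free sub-Gaussian concentration. If $\theta(z)$ is odd and $C$-Lipschitz, and $K$ is an even vector-valued function, then*
$$\mathbb E|K(\theta)-\mathbb EK(\theta)|^2\le C\,\mathbb E\|\nabla^2K(\theta)\|_{\rm F}^2.$$

*(b) We have $\mathbb E[z_vH]=\frac d{d-1}\mathbb E\partial_vH$. Any two coordinates of $z$ can be coupled with independent standard Gaussians, with error $C_pd^{-1/2}$ in $L^p$.*

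*(c) If $\|\nabla_S^2H\|+|\nabla_SH|/d\prec A$, then $\partial_vH-\mathbb E\partial_vH\prec A$.*

*(d) Parametrize $z$ by its meridian with pole $\sqrt d\,x$ and its signed arc length $y$ from the equator. These are independent. Suppose that $\partial_y^kH\prec A$, and that $1/A$, $H$ and its first $k$ meridian derivatives are polynomially bounded. Then $H$ is within $O_\prec(A)$ of its Taylor polynomial of degree $k-1$ at $y=0$.*

*Proof.* The first two statements of (a) are the Poincaré and Lévy inequalities. For the third, apply the Poincaré inequality twice and use $\mathbb E\nabla K(\theta)=0$. This device is standard in second-order concentration [BCG17].

For (b), use $-\Delta_Sz_v=\frac{d-1}dz_v$, and represent $z$ as a normalized Gaussian vector.

For (c), apply (a) to $\partial_vH$. Its gradient is $\nabla_S^2H\,\Pi_zv-z_v\nabla_SH/d$.

For (d), the set $\{|y|>d^\tau\}$ is negligible. Outside it, the Taylor remainder is at most $d^{(k-1)\tau}$ times the integral of $|\partial_y^kH|$ between $0$ and $y$. Apply Jensen's inequality, and use that the density of $y$ decreases in $|y|$. ∎

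### A.3 The activation

**Lemma 13.** *Under [A.2], $\gamma$ increases from $0$ to $\infty$, and $\gamma<s\gamma'<2\gamma$ for $s>0$. Consequently*
$$\mathbb E[s_*^2G^2\sigma'(s_*G)]=s_*\gamma'(s_*)-1\in(0,1).$$
*Every coefficient $c_j$ in (3) has the sign of $s_*-s_0$.*

*Proof.* Gaussian integration by parts gives, for odd $j$,
$$\hat\sigma_j(s)=(-1)^{(j-1)/2}\,\frac{(j-2)!!}{\sqrt{j!}}\int_0^\infty\sqrt r\,\Big(\frac{s^2}{r+s^2}\Big)^{j/2}\nu(dr).$$
Thus $\hat\sigma_j$ has a constant sign, and its absolute value is strictly increasing. For $j=1$ the formula gives $0<s\hat\sigma_1'<\hat\sigma_1$. Since $\gamma=s\hat\sigma_1$, the claims on $\gamma$ follow. Finally, $\hat\sigma_j(s_*)\,(s\hat\sigma_j(s))'>0$ for all $s>0$. So the sign of $c_j$ is given by the orientation of the integral in (3). ∎

## References

[AM74] D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. *J. Roy. Statist. Soc. B*, 1974.

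[BCG17] S. Bobkov, G. Chistyakov and F. Götze. Second order concentration on the sphere. *Commun. Contemp. Math.*, 2017.

[CB18] L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

[GHL90] J. Goodman, T. Y. Hou and J. Lowengrub. Convergence of the point vortex method for the 2-D Euler equations. *Comm. Pure Appl. Math.*, 1990.

[GMMM21] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

[HCS+24] B. Hoover, D. H. Chau, H. Strobelt, P. Ram and D. Krotov. Dense associative memory through the lens of random features. *NeurIPS*, 2024.

[Hop82] J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS*, 1982.

[IBG22] G. Iatropoulos, J. Brea and W. Gerstner. Kernel memory networks: A unifying framework for memory modeling. *NeurIPS*, 2022.

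[IBTM25] L. Iurada, S. Bombari, T. Tommasi and M. Mondelli. A law of data reconstruction for random features (and beyond). arXiv:2509.22214, 2025.

[JP20] Y. Jiang and C. Pehlevan. Associative memory in iterated overparameterized sigmoid autoencoders. *ICML*, 2020.

[KH16] D. Krotov and J. J. Hopfield. Dense associative memory for pattern recognition. *NeurIPS*, 2016.

[MMN18] S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.

[New88] C. M. Newman. Memory capacity in neural network models: Rigorous lower bounds. *Neural Networks*, 1988.

[Ngu21] P.-M. Nguyen. Analysis of feature learning in weight-tied autoencoders via the mean field lens. arXiv:2102.08373, 2021.

[RBU20] A. Radhakrishnan, M. Belkin and C. Uhler. Overparameterized neural networks implement associative memory. *PNAS*, 2020.

[Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

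[ZBH+20] C. Zhang, S. Bengio, M. Hardt, M. C. Mozer and Y. Singer. Identity crisis: Memorization and generalization under extreme overparameterization. *ICLR*, 2020.
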